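\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\G{\mathcal G}
\def\ep{\varepsilon}\def\bep{\boldsymbol\varepsilon}
\def\ba{\boldsymbol a}\def\bb{\boldsymbol b}\def\bc{\boldsymbol c}\def\be{\boldsymbol e}
\def\br{\boldsymbol r}\def\bu{\boldsymbol u}\def\bv{\boldsymbol v}\def\bw{\boldsymbol w}
\def\bx{\boldsymbol x}\def\by{\boldsymbol y}\def\bz{\boldsymbol z}\def\bX{\boldsymbol X}
\def\bbeta{\boldsymbol\beta}\def\hbbeta{\hat{\boldsymbol\beta}}\def\bmu{\boldsymbol\mu}
\def\Shat{\widehat S}
\def\Vp{V^{\rm prox}}\def\Vl{V^{\rm lasso}}
\DeclareMathOperator{\dv}{div}\DeclareMathOperator{\Var}{Var}
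\DeclareMathOperator{\trace}{trace}\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Second Order Stein Beyond Gaussian Noise:\\ The Worst-Case Variance of the Degrees of Freedom\\ and of the Lasso Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellec and Zhang proved that, under Gaussian white noise in $\R^n$, the divergence of a 1-Lipschitz map has variance at most $2n$. This covers the empirical degrees of freedom of convex penalized least squares, and in particular the number of variables selected by the Lasso. We determine how far the Gaussian assumption can be relaxed within the class of iid noise with a Lebesgue density. For every such noise we find the largest possible variance, up to absolute constant factors. The Lasso attains this order when the number of columns, the normalized design, the coefficients and the penalty level may all be chosen freely.

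The following consequences are derived.
(1) The worst-case variance is $O(n)$ if and only if the noise has finite Fisher information and satisfies a Poincar\'e inequality.
(2) It is $o(n^2)$ if and only if $x^2\P(|\ep_1|>x)\to0$ as $x\to\infty$, however irregular the density.
(3) It has order $n^{1+2/\alpha}$ for Student noise with $\alpha>2$ degrees of freedom, and order $n^{4/3}$ for uniform noise, which is the largest order among log-concave laws.
(4) For uniform noise, an explicit equicorrelated design with $n-1$ columns attains the order $n^{4/3}$, and the standard deviation of its Lasso model size is comparable to the mean.
\end{abstract}

\section{Introduction}

\subsection{The variance of a divergence}
Let $f:\R^n\to\R^n$ be 1-Lipschitz. Its divergence $\dv f=\sum_i\partial_if_i$ exists almost everywhere and lies in $[-n,n]$, but it need not be continuous. For $\bep\sim N({\bf 0},\boldsymbol I_n)$, Bellec and Zhang \cite{BZ} combine their Second Order Stein formula
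\[
\E\big[(\bep^\top f(\bep)-\dv f(\bep))^2\big]=\E\big[\|f(\bep)\|^2+\trace\{(\nabla f(\bep))^2\}\big]
\]
with the Gaussian Poincar\'e inequality, and obtain
\begin{equation}\label{eq:BZ}
\Var[\dv f(\bep)]\le 2n .
\end{equation}
The diagonal entries of the Jacobian can depend on one another in complicated ways. Yet their sum fluctuates no more, up to a constant, than a sum of $n$ independent signs. This paper finds what replaces \eqref{eq:BZ} when the coordinates of $\bep$ are iid with an arbitrary density.

\subsection{Related work}
The divergence entered risk estimation with Stein \cite{Stein}. For the Lasso with a design in general position, it equals the model size $|\Shat|$ \cite{ZHT,TT}. Besides \eqref{eq:BZ}, Section 3.4 of \cite{BZ} proves for Gaussian noise and $p$ covariates that
\begin{equation}\label{eq:BZlasso}
\Var[|\Shat|]\le\{3+4\log(ep)\}\,\E|\Shat| .
\end{equation}
A bound of this type is used for instrument selection in \cite{MNS}. Other Gaussian results include the variance bounds for conic intrinsic volumes in \cite{MT} and the moment inequalities for $\bep^\top f(\bep)-\dv f(\bep)$ in \cite{CCLZ}.

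The closest earlier work is Section 2.4 of \cite{BZ}, which extends the Second Order Stein formula to smooth densities and applies the Brascamp--Lieb inequality. That argument gives a variance of order $n$ for smooth, strongly log-concave noise with finite Fisher information. Fathi, Goldstein, Reinert and Saumard \cite{FGRS} study shrinkage and the bias of Stein's risk estimate under non-Gaussian noise. We know of no earlier necessary condition on the noise for a bound like \eqref{eq:BZ}, and no earlier determination of the rate when such a bound fails.

Our answer involves the concentration of Lipschitz functions under product measures. Gozlan, Roberto and Samson \cite{GRS} proved that dimension-free concentration implies a Poincar\'e inequality, and we use their theorem in Section \ref{sec:linear}. Two further tools are known and are reproved in the form we need: the duality for $K$-functionals \cite{BL}, and smooth convex interpolation \cite{AM,THG}.

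\subsection{Motivations}
Inequalities \eqref{eq:BZ} and \eqref{eq:BZlasso} require almost nothing of the design, the signal or the tuning parameter. Normality is their one substantive assumption. Many guarantees for the Lasso extend from Gaussian to sub-Gaussian noise, and one might expect the same of the stability of the model size. We show that both inequalities fail by a power of $n$ for noise uniform on $[-1,1]$, whereas the order $n$ in \eqref{eq:BZ} survives for Laplace noise. Tail conditions alone therefore cannot describe the situation.

\subsection{Contributions}
Let $\nu$ be the common law of the $\ep_i$, assumed to have a density, and define
\begin{equation}\label{eq:K}
K(t)=\sup\big\{\E[h'(\ep_1)]:\ h:\R\to\R\text{ is 1-Lipschitz},\ \E[h(\ep_1)^2]\le t^2\big\},\qquad t\ge0 .
\end{equation}
This function measures the roughness of the density. Its slope at zero is the square root of the Fisher information, which may be infinite. Our main result is that, for $n\ge2$ and up to absolute constant factors,
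\[
\sup_{f\ \text{1-Lipschitz}}\Var[\dv f(\bep)]\ \asymp\ n^2\sup_{A:\ \P(\bep\in A)\ge1/2}\E\bigg[K\Big(\frac{\dist(\bep,A)}{\sqrt n}\Big)^2\bigg].
\]
No smoothness or moment condition is imposed. The proof has two parts.
\begin{itemize}
\item Sections \ref{sec:stein} and \ref{sec:upper} prove the upper bound, using a Second Order Stein inequality for densities that have no score function.
\item Section \ref{sec:lower} constructs convex penalties that give the matching lower bound.
\end{itemize}
Section \ref{sec:stat} contains the statistical consequences.
\begin{itemize}
\item Section \ref{sec:lasso} transfers the lower bound to the Lasso with normalized columns. This construction controls neither $p$ nor the sparsity of the signal.
\item Sections \ref{sec:linear} and \ref{sec:lln} characterize the laws $\nu$ with worst-case variance $O(n)$ and $o(n^2)$, respectively.
\item Section \ref{sec:rates} computes the rate for several families of noise.
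\item Section \ref{sec:explicit} gives an explicit extremal example for uniform noise, with $p<n$ and zero signal.
\end{itemize}

\subsection{Notation}
The law $\nu$ has Lebesgue density $\rho$, $\xi$ is a variable with law $\nu$, and $\bep\sim\nu^{\otimes n}$. Distances and Lipschitz constants refer to the Euclidean norm $\|\cdot\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$, and use $\asymp_\nu$, $\lesssim_\nu$ when the constants may depend on $\nu$. For a closed proper convex function $\phi$, let $\prox_\phi(\bw)=\argmin_{\bv}\{\|\bw-\bv\|^2/2+\phi(\bv)\}$, which is 1-Lipschitz. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. We use repeatedly the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:vanish}
\Var[Y]\ge\P(Y=0)\,\E[Y^2]\qquad\text{for }Y\in L_2 .
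\end{equation}

\section{Mathematical results}

\subsection{Matching bounds on the variance}
Let $V_n$ be the supremum of $\Var[\dv f(\bep)]$ over 1-Lipschitz maps $f:\R^n\to\R^n$, and let $\Vp_n$ be the supremum over maps $f=\prox_\phi$. Let $\G_n$ be the class of 1-Lipschitz functions $g:\R^n\to\R$ with $\P(g(\bep)\le0)\ge1/2$. Set
\[
\omega_n(r)=nK(r/\sqrt n),\qquad W_n=\sup_{g\in\G_n}\E\big[\omega_n(g(\bep)_+)^2\big].
\]
Since $g_+\le\dist(\cdot,\{g\le0\})$, the quantity $W_n$ is the one displayed in the introduction.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every law $\nu$ with a Lebesgue density and every $n\ge2$,
\[
c\,W_n\le\Vp_n\le V_n\le C\,W_n .
\]
\end{theorem}

Two concentration radii of $\nu^{\otimes n}$ appear in the proof and in the applications:
\[
d_n=\min\big\{d\ge0:\ \P(g(\bep)>d)\le1/4\text{ for all }g\in\G_n\big\},\qquad
D_n^2=\sup_{g\in\G_n}\E[g(\bep)_+^2].
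\]
Both are nondecreasing in $n$. The next lemma is proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:basic}
(i) The function $K$ is nondecreasing and concave, $0<K(t)\le1$ for $t>0$, and $K(0+)=K(0)=0$. Hence $\omega_n$ is subadditive and $\omega_n(ar)\le a\,\omega_n(r)$ for $a\ge1$.

(ii) We have $0<d_n<\infty$ and $n/4\le\omega_n(d_n)^2\le16W_n$. If $D_n<\infty$, then $W_n\le2\omega_n(D_n)^2$.

(iii) We have $W_n\le W_{n+1}$ and $W_{2n}\le256W_n$.
\end{lemma}

\subsection{A Second Order Stein inequality without a score}\label{sec:stein}
Integration by parts against $\rho$ is not available in general, so we replace $\rho$ by a nearby function. Call $(q,\psi)$ an \emph{approximate score pair} if $q\in L_1(\R)$ is absolutely continuous, $\psi\in L_2(\nu)$, and $q'=-\psi\rho$ almost everywhere. For such a pair, write
\[
\eta=\int|q-\rho|\,dx,\qquad J=\E[\psi(\xi)^2].
\]

\begin{lemma}\label{lem:dual}
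For $t>0$, $K(t)=\inf\{\eta+t\sqrt J\}$, where the infimum is over approximate score pairs.
\end{lemma}

The proof is in Appendix \ref{app:lemmas}. The function $q$ can be nonzero where $\rho$ vanishes, so one cannot simply reweight the divergence by $q/\rho$. The following inequality absorbs the error $q-\rho$ by induction on the dimension.

\begin{proposition}\label{prop:stein}
Fix an approximate score pair and $k\ge1$, and let $\bx\sim\nu^{\otimes k}$. There is a probability measure $\Lambda$ on $\{(\bu,\bv)\in\R^k\times\R^k:\|\bu\|=1\}$ such that every bounded $L$-Lipschitz map $H:\R^k\to\R^k$ satisfies
\[
\E[(\dv H(\bx))^2]\le20L^2(k+k^2\eta^2)+10kJ\int(\bu^\top H(\bv))^2\,d\Lambda(\bu,\bv).
\]
The measure $\Lambda$ does not depend on $H$.
\end{proposition}

\begin{proof}
By scaling, take $L=1$. Put $\delta_i=\psi(x_i)H_i-\partial_iH_i$ and $S_k(H)=\E[(\sum_i\delta_i)^2]$, with $S_0=0$. With $e=q-\rho$,
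\[
\rho(x_i)\delta_i=-\partial_i\{q(x_i)H_i\}+e(x_i)\partial_iH_i .
\]
For $i\ne j$, two integrations by parts give
\[
\iint\partial_i\{q(x_i)H_i\}\,\partial_j\{q(x_j)H_j\}\,dx_idx_j=\iint q(x_i)q(x_j)\,\partial_jH_i\,\partial_iH_j\,dx_idx_j .
\]
This holds first for mollifications of $H$. It then holds for $H$ by dominated convergence, because $q,q'\in L_1(\R)$.

Let $I_i^{e}$ denote integration over $\R^k$ with weight $e$ in coordinate $i$ and weight $\rho$ in the others. Define $I_{ij}^{qq}$ and $I_{ij}^{ee}$ in the same way, with the indicated weights in coordinates $i$ and $j$. The last two displays yield, for $i\neq j$,
\begin{equation}\label{eq:cross}
\E[\delta_i\delta_j]=I_{ij}^{qq}[\partial_jH_i\,\partial_iH_j]+I_i^e[\partial_iH_i\,\delta_j]+I_j^e[\partial_jH_j\,\delta_i]-I_{ij}^{ee}[\partial_iH_i\,\partial_jH_j].
\end{equation}

We sum \eqref{eq:cross} over ordered pairs $i\ne j$. The rows and columns of $\nabla H$ have norm at most one, so $\sum_j|\partial_jH_i\,\partial_iH_j|\le1$ for each $i$. On expanding $q=\rho+e$, the first term contributes at most $k+2k\eta+k^2\eta^2$. The last term contributes at most $k^2\eta^2$.

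For the two middle terms, let $H^{i,s}:\R^{k-1}\to\R^{k-1}$ be obtained from $H$ by fixing $x_i=s$ and deleting the $i$-th component. Let $\bar S$ be the average of $S_{k-1}(H^{i,s})$ when $i$ is uniform and $s$ has density $|e|/\eta$. Set $\bar S=0$ if $\eta=0$. The middle terms contribute at most
\[
2\sum_i\int|e(s)|\,S_{k-1}(H^{i,s})^{1/2}\,ds\le2k\eta\,\bar S^{1/2}\le2k^2\eta^2+\bar S/2 .
\]
Adding the diagonal terms $\E[\delta_i^2]\le2\E[\psi(x_i)^2H_i^2]+2$, and using $2k\eta\le k+k^2\eta^2$, we obtain
\[
S_k(H)\le5(k+k^2\eta^2)+2\sum_i\E[\psi(x_i)^2H_i(\bx)^2]+\bar S/2 .
\]
By induction on $k$,
\[
S_k(H)\le10(k+k^2\eta^2)+\int H_j(\bv)^2\,dM_k(j,\bv),
\]
where $M_k$ is a positive measure that does not depend on $H$ and has mass at most $4kJ$. Indeed, the induction step produces mass at most $2kJ+2(k-1)J$.

Finally, let $\Psi=(\psi(x_1),\dots,\psi(x_k))^\top$. Then $\E[(\dv H)^2]\le2S_k(H)+2\E[(\Psi^\top H)^2]$. Taking $\bu=\Psi/\|\Psi\|$ expresses the last expectation as the integral of $(\bu^\top H(\bv))^2$ against a measure of mass $\E\|\Psi\|^2=kJ$. The total mass is therefore at most $10kJ$, and normalizing gives $\Lambda$.
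\end{proof}

\subsection{The upper bound}\label{sec:upper}
Without moment assumptions, the integral against $\Lambda$ must be controlled through medians. The next lemma does this. We write $\G=\G_n$, $d=d_n$ and $\omega=\omega_n$ in this subsection.

\begin{lemma}\label{lem:env}
(i) If $g_1,g_2,\ldots\in\G$, then $\sup_{l\ge1}(g_l-ld)$ is finite and belongs to $\G$.

(ii) Let $(g_\alpha)$ be a jointly measurable family with $\pm g_\alpha\in\G$, and let $\Lambda$ be a probability measure on the index set. Then $R=(\int g_\alpha^2\,d\Lambda(\alpha))^{1/2}$ is finite and $R-10d\in\G$.
\end{lemma}

\begin{proof}
By the union bound, $\max(g,g')-d\in\G$ whenever $g,g'\in\G$. Since
\[
\max_{l\le m}(g_l-ld)=\max\Big\{g_1,\ \max_{l\le m-1}(g_{l+1}-ld)\Big\}-d,
\]
induction shows that these finite maxima belong to $\G$. Their increasing limit is nonpositive with probability at least $1/2$. It is thus finite somewhere, hence finite everywhere and 1-Lipschitz. This proves (i).

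For (ii), choose indices $\alpha_{l,i}$ for $l\ge1$ and $1\le i\le2^l$, and let $M_l=\max_i|g_{\alpha_{l,i}}|$. Taking maxima in pairs shows that $M_l-(l+1)d\in\G$. By (i) and the definition of $d$,
\[
\P\big(M_l(\bep)\le(2l+2)d\text{ for all }l\ge1\big)\ge3/4 .
\]
Now draw the indices independently from $\Lambda$, and put $p_l=\Lambda\{\alpha:|g_\alpha(\bep)|>(2l+2)d\}$. Fubini's theorem gives $\E\prod_l(1-p_l)^{2^l}\ge3/4$. Hence the product is at least $1/2$ with probability at least $1/2$. On that event $p_l\le2^{-l}$ for every $l$, and
\[
R(\bep)^2\le16d^2+\sum_{l\ge1}2^{-l}(2l+4)^2d^2=88d^2 .
\]
By Minkowski's inequality, $R$ is finite everywhere and 1-Lipschitz.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $f$ be 1-Lipschitz.

\emph{Step 1: splitting the coordinates.} For $B\subset\{1,\dots,n\}$, let $T_B=\sum_{i\in B}\partial_if_i(\bep)$. The average of $\E[(T_B-T_{B^c})^2]$ over all $B$ equals $\sum_i\E[(\partial_if_i)^2]\le n$. Fix $B$ with $\E[(T_B-T_{B^c})^2]\le n$. We have $\dv f=2T_B-(T_B-T_{B^c})$, and likewise with $B$ and $B^c$ exchanged. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} for the two blocks $\bep_B,\bep_{B^c}$ gives
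\begin{align*}
\Var[\dv f]&\le\E\Var[\dv f\mid\bep_B]+\E\Var[\dv f\mid\bep_{B^c}]\\
&\le8\,\E\Var[T_B\mid\bep_B]+8\,\E\Var[T_{B^c}\mid\bep_{B^c}]+4n .
\end{align*}
Since $n\le64W_n$, it suffices by symmetry to show that $\E\Var[T_B\mid\bep_B]\le CW_n$. This is trivial unless $k=|B|$ satisfies $0<k<n$.

Write $\bx=\bep_B$ and $\bz=\bep_{B^c}$, and let $\bz'$ be an independent copy of $\bz$. Let $F(\bx,\bz)$ collect the components of $f$ indexed by $B$. For fixed $\bz,\bz'$, the map $H=F(\cdot,\bz)-F(\cdot,\bz')$ is 2-Lipschitz and bounded by $\|\bz-\bz'\|$. With $N(\bz,\bz')^2=\E_{\bx}[(\dv H(\bx))^2]$, we have
\[
2\,\E\Var[T_B\mid\bep_B]=\E[N(\bz,\bz')^2].
\]

\emph{Step 2: a bound at each scale.} Let $r_l=2^ld$ for $l\ge1$. Lemma \ref{lem:dual} with $t=r_l/\sqrt n$ provides a pair with $\eta+t\sqrt J\le2K(t)$. Thus
\[
k\eta\le2\omega(r_l),\qquad \sqrt{kJ}\le2\omega(r_l)/r_l,\qquad \sqrt k\le2\omega(r_l),
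\]
where the last bound comes from Lemma \ref{lem:basic}(ii). Let $\Lambda_l$ be the measure that Proposition \ref{prop:stein} associates with this pair. Let $m(\bu,\bv)$ be the smallest median of $\bu^\top F(\bv,\bz)$, and define
\[
R_l(\bz)=\Big(\int\{\bu^\top F(\bv,\bz)-m(\bu,\bv)\}^2\,d\Lambda_l(\bu,\bv)\Big)^{1/2}.
\]
Proposition \ref{prop:stein} gives, for all $\bz,\bz'$ and $l$,
\begin{equation}\label{eq:scale}
N(\bz,\bz')\le C\,\omega(r_l)\Big(1+\frac{R_l(\bz)+R_l(\bz')}{r_l}\Big).
\end{equation}

\emph{Step 3: choosing the scale.} The function in braces is 1-Lipschitz in $\bz$ and has median zero. By Lemma \ref{lem:env}(ii), $R_l-10d\in\G$. By Lemma \ref{lem:env}(i), $G=\sup_l\{R_l-(10+l)d\}\in\G$. In particular $R_l\le G_++6r_l$ for every $l$.

Given $\bz,\bz'$, use \eqref{eq:scale} with the smallest $l\ge1$ such that $r_l\ge G(\bz)_++G(\bz')_+$. The factor in parentheses is then at most $14$, and $r_l\le2\{d+G(\bz)_++G(\bz')_+\}$. By subadditivity,
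\[
N(\bz,\bz')\le C\big\{\omega(d)+\omega(G(\bz)_+)+\omega(G(\bz')_+)\big\}.
\]
Squaring and taking expectations gives $\E[N^2]\le CW_n$, by Lemma \ref{lem:basic}(ii) and the definition of $W_n$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}
The construction again uses two blocks of coordinates. A deviation of size $r$ of a Lipschitz function of the second block switches on a perturbation of size $r$ in the first block. That perturbation is built from a near-maximizer in \eqref{eq:K}, so its divergence has order $\omega_n(r)$. The following form of the interpolation theorem of \cite{AM,THG} joins the perturbations at different scales into one proximal map. Its proof is in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:interp}
Let $E\subset\R^m$ be nonempty and $M>0$. Suppose that $u:E\to\R$ and $v:E\to\R^m$ satisfy, for all $\bw,\bw'\in E$,
\[
|u(\bw')-u(\bw)-v(\bw)^\top(\bw'-\bw)|\le M\|\bw-\bw'\|^2,\qquad\|v(\bw)-v(\bw')\|\le M\|\bw-\bw'\|.
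\]
Then there is a closed proper convex $\phi$ such that $\prox_\phi(\bw)=\bw/2+\kappa v(\bw)$ on $E$, where $\kappa=1/(16M)$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Adding an unpenalized coordinate shows that $\Vp_n$ is nondecreasing in $n$. In view of Lemma \ref{lem:basic}(iii), it suffices to prove $W_k\le C\Vp_{2k}$ for $k\ge1$. Write $\omega=\omega_k$, $d=d_k$, and $\bw=(\bx,\bz)$ with $\bx,\bz$ independent of law $\nu^{\otimes k}$.

\emph{Step 1: the perturbation at one scale.} For $l\ge0$ put $r_l=2^ld$. Choose a 1-Lipschitz $h_l$ with $\E[h_l(\xi)^2]\le r_l^2/k$ and $k\,\E[h_l'(\xi)]\ge\omega(r_l)/2$. Define
\[
U_l(\bx)=\sum_{i=1}^k\int_0^{x_i}h_l(s)\,ds-m_l,\qquad T_l(\bx)=\sum_{i=1}^kh_l'(x_i),
\]
where the constant $m_l$ makes zero a median of $U_l(\bx)$. The map $\nabla U_l$ is 1-Lipschitz and its divergence is $T_l$.

Let $A_l$ be the set of points $\bx$ that satisfy $\|\nabla U_l(\bx)\|\le3r_l$ and lie within distance $d$ of both $\{U_l\le0\}$ and $\{U_l\ge0\}$. Markov's inequality and the definition of $d$ give $\P(\bx\notin A_l)\le1/9+1/2$. By Taylor's inequality,
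\begin{equation}\label{eq:Ubound}
|U_l|\le3r_ld+d^2/2\le4r_l^2\qquad\text{on }A_l .
\end{equation}
As $\Var[T_l(\bx)]\le k$, we have $T_l(\bx)\ge\omega(r_l)/2-3\sqrt k$ with probability at least $8/9$. The intersection of this event with $A_l$ has probability at least $5/18$. Therefore
\begin{equation}\label{eq:Tbound}
\E[T_l(\bx)^2{\bf 1}_{A_l}(\bx)]\ge\tfrac14\big(\omega(r_l)/2-3\sqrt k\big)_+^2\ge\omega(r_l)^2/32-9k/4 .
\end{equation}

\emph{Step 2: joining the scales.} Fix $g\in\G_k$, and let $Z_*=\{g\le0\}$ and $Z_l=\{r_l/2<g\le r_l\}$. Let $\mathcal L$ be either the even or the odd nonnegative integers, and set
\[
E=(\R^k\times Z_*)\ \cup\ \bigcup_{l\in\mathcal L}(A_l\times Z_l).
\]
Define $u=0$ and $v={\bf 0}$ on $\R^k\times Z_*$. On $A_l\times Z_l$, define $u=U_l(\bx)$ and $v=(\nabla U_l(\bx),{\bf 0})$.

Two points of the same piece satisfy the conditions of Lemma \ref{lem:interp} with $M=1$. For two points in different pieces, let $l$ be the largest index involved. The values of $g$ at these points differ by at least $r_l/4$, so $\|\bw-\bw'\|\ge r_l/4$. At both points $\|v\|\le3r_l$ and, by \eqref{eq:Ubound}, $|u|\le4r_l^2$. The conditions therefore hold on $E$ with $M=140$. Let $\phi$ and $\kappa$ be given by the lemma.

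\emph{Step 3: the variance.} Two Lipschitz maps that agree on a measurable set have the same Jacobian almost everywhere on it. Hence $\dv\prox_\phi-k$ is almost surely zero on $\R^k\times Z_*$ and equals $\kappa T_l(\bx)$ on $A_l\times Z_l$ for $l\in\mathcal L$. By \eqref{eq:vanish},
\[
\Vp_{2k}\ge\frac{\kappa^2}2\sum_{l\in\mathcal L}\P(\bz\in Z_l)\,\E[T_l(\bx)^2{\bf 1}_{A_l}(\bx)].
\]
Add this inequality over the two choices of $\mathcal L$, and apply \eqref{eq:Tbound}. This gives
\[
W':=\sup_{g\in\G_k}\E\big[\omega(g(\bz)_+)^2\,{\bf 1}\{g(\bz)>d/2\}\big]\le C(\Vp_{2k}+k).
\]
By the minimality of $d$, some $g\in\G_k$ has $\P(g(\bz)>d/2)>1/4$. Thus $\omega(d/2)^2\le4W'$, and $W_k\le W'+\omega(d/2)^2\le5W'$. Finally, if $m$ is a median of $\nu$, the projection onto $[m,\infty)^{2k}$ has a binomial divergence with variance $k/2$. Hence $k\le2\Vp_{2k}$, which completes the proof.
\end{proof}

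\section{Statistical applications}\label{sec:stat}

\subsection{The model size of the Lasso}\label{sec:lasso}
Let $\by=\bX\bbeta+\bep$, where $\bX\in\R^{n\times p}$ is deterministic with columns $\bX_j$. The fitted vector of any convex penalized least-squares estimator is a 1-Lipschitz function of $\by$ (see \cite[Section 3.1]{BZ}). Its divergence, the empirical degrees of freedom, therefore has variance at most $CW_n$. We now show that this order cannot be improved even for the Lasso,
\[
\hbbeta=\argmin_{\bb\in\R^p}\big\{\|\by-\bX\bb\|^2/(2n)+\lambda\|\bb\|_1\big\},\qquad\Shat=\{j:\hat\beta_j\ne0\}.
\]

Call $\bX$ \emph{regular} if $\|\bX_j\|^2=n$ for all $j$ and if, for all signs $s_j\in\{\pm1\}$, any $\min(p,n+1)$ of the vectors $(\bX_j,s_j)\in\R^{n+1}$ are linearly independent. For $p>n$ the second condition is Assumption 3.1 of \cite{BZ}. For regular $\bX$ and $\lambda>0$, the Lasso solution is unique and
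\begin{equation}\label{eq:dof}
\by-\bX\hbbeta=\Pi_{\mathcal C}(\by),\qquad|\Shat|=n-\dv\Pi_{\mathcal C}(\by)\quad\text{for almost every }\by,
\end{equation}
where $\mathcal C=\{\br:\|\bX^\top\br\|_\infty\le n\lambda\}$; see \cite{TT,Tib} and \cite[Section 3.4]{BZ}. Let $\Vl_n$ be the supremum of $\Var[|\Shat|]$ over $p\ge1$, regular $\bX$, $\bbeta\in\R^p$ and $\lambda>0$.

\begin{theorem}\label{thm:lasso}
For every law $\nu$ with a Lebesgue density and every $n\ge4$,
\[
\Vp_{n-2}\le\Vl_n\le\Vp_n .
\]
Consequently $\Vl_n\asymp V_n\asymp W_n$.
\end{theorem}

The proof is given in Appendix \ref{app:lasso}. It approximates an arbitrary proximal map by Lasso residuals and uses the lower semicontinuity of the variance of the divergence.

\subsection{When the variance is linear in the sample size}\label{sec:linear}
The Fisher information is $I(\nu)=\int(\rho')^2/\rho$ if $\rho$ has an absolutely continuous version, and $I(\nu)=\infty$ otherwise. The Poincar\'e constant $C_P(\nu)\in(0,\infty]$ is the least constant such that $\Var[h(\xi)]\le C_P(\nu)\E[h'(\xi)^2]$ for all Lipschitz $h$.

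\begin{theorem}\label{thm:linear}
For every law $\nu$ with a Lebesgue density,
\[
c\,I(\nu)C_P(\nu)\le\liminf_{n\to\infty}\frac{\Vl_n}n\le\sup_{n\ge2}\frac{V_n}n\le C\,I(\nu)C_P(\nu),
\]
where infinite values are allowed. Thus $V_n=O(n)$ if both $I(\nu)$ and $C_P(\nu)$ are finite, and $\Vl_n/n\to\infty$ otherwise.
\end{theorem}

\begin{proof}
If $I(\nu)<\infty$, Lemma \ref{lem:dual} with $q=\rho$ gives $K(t)\le t\sqrt{I(\nu)}$. By \cite[Theorem 4.2]{HR}, $I(\nu)$ equals the supremum of $(\E h'(\xi))^2/\E[h(\xi)^2]$ over compactly supported $C^1$ functions with $\E[h(\xi)^2]>0$, whether or not it is finite. For any such $h$, the functions $\pm th/\|h\|_{L_2(\nu)}$ are admissible in \eqref{eq:K} when $t$ is small. Hence, for $r>0$,
\begin{equation}\label{eq:slope}
\omega_n(r)^2/n\ \uparrow\ r^2I(\nu)\qquad\text{as }n\to\infty .
\end{equation}
The Poincar\'e inequality tensorizes, so \eqref{eq:vanish} gives
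\begin{equation}\label{eq:DP}
D_n^2\le2C_P(\nu).
\end{equation}
It follows that $W_n\le nI(\nu)D_n^2\le2nI(\nu)C_P(\nu)$, which proves the upper bound.

For fixed $m$ and $n\ge m$, we have $16W_n\ge\omega_n(d_m)^2$. By \eqref{eq:slope}, $\liminf_nW_n/n\ge I(\nu)d_m^2/16$. Now use \cite[Theorem 1.6 and Remark 1.8]{GRS}: if, for all $m$, the closed $r$-neighborhood of every set of $\nu^{\otimes m}$-measure at least $1/2$ has measure at least $3/4$, then $C_P(\nu)\le r^2/z^2$, where $z$ is the upper quartile of $N(0,1)$. This says that $\sup_md_m^2\ge z^2C_P(\nu)$. Theorem \ref{thm:lasso} completes the proof.
\end{proof}

\subsection{A law of large numbers for the degrees of freedom}\label{sec:lln}
The weaker conclusion that $(\dv f-\E\dv f)/n\to0$ in $L_2$, uniformly in $f$, depends only on the tails of the noise.

\begin{theorem}\label{thm:lln}
For every law $\nu$ with a Lebesgue density, the following are equivalent:
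(a) $V_n=o(n^2)$; (b) $\Vl_n=o(n^2)$; (c) $x^2\P(|\xi|>x)\to0$ as $x\to\infty$.
\end{theorem}

The proof is in Appendix \ref{app:lln}. Condition (c) holds whenever $\nu$ has finite variance.

\subsection{Explicit rates}\label{sec:rates}
Lemma \ref{lem:basic}(ii) and Theorem \ref{thm:lasso} show that, for $n\ge4$,
\begin{equation}\label{eq:sandwich}
c\,n^2K(d_n/\sqrt n)^2\le\Vl_n\le V_n\le C\,n^2K(D_n/\sqrt n)^2,
\end{equation}
with the convention $K(\infty)=1$. The variance can thus exceed order $n$ for two reasons. A rough density increases $K$, while heavy tails or gaps in the support increase $d_n$.

\begin{corollary}\label{cor:rates}
(i) If $\rho$ is log-concave, then $V_n\le Cn^{4/3}$ for all $n\ge2$.

(ii) For the following laws, both $V_n$ and $\Vl_n$ have the stated order as $n\to\infty$, with constants depending on $\nu$.
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
Law of the noise & Order\\
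\midrule
Gaussian, Laplace, logistic & $n$\\
Uniform on an interval & $n^{4/3}$\\
Density $\propto(1-x^2)^{a-1}$ on $(-1,1)$, $0<a<2$ & $n^{4/(a+2)}$\\
Same family, $a=2$ & $n\log n$\\
Same family, $a>2$ & $n$\\
Student with $\alpha>0$ degrees of freedom & $\min(n^{1+2/\alpha},n^2)$\\
Compact disconnected support and $I(\nu)<\infty$ & $n^{3/2}$\\
Uniform on two disjoint compact intervals & $n^{5/3}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The calculations are in Appendix \ref{app:rates}.

\subsection{Failure of relative stability with \texorpdfstring{$p<n$}{p<n}}\label{sec:explicit}
The designs behind Theorem \ref{thm:lasso} may have a very large number of columns. For uniform noise, a simple design already attains the worst-case order.

\begin{proposition}\label{prop:explicit}
Let the noise be uniform on $[-1,1]$, and let $\be_1,\dots,\be_n$ be the canonical basis. Take $p=n-1$, $a=p^{-1/3}$, $\gamma=\{n/(1+a^2)\}^{1/2}$ and
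\[
\bX_j=\gamma(\be_j+a\be_n),\qquad\bbeta={\bf 0},\qquad\lambda=\gamma/n .
\]
Then $\bX$ is regular and, as $n\to\infty$,
\[
p^{-2/3}|\Shat|-\big(\sqrt{1+|\ep_n|}-1\big)\longrightarrow0\quad\text{in }L_2 .
\]
In particular, $\E|\Shat|$ has order $n^{2/3}$ and $\Var[|\Shat|]$ has order $n^{4/3}$.
\end{proposition}

\begin{proof}
The columns are linearly independent and have norm $\sqrt n$. The vector $\bb=\gamma\hbbeta$ minimizes
\[
\frac12\sum_{j\le p}(\ep_j-b_j)^2+\frac12\Big(\ep_n-a\sum_{j\le p}b_j\Big)^2+\|\bb\|_1 .
\]
Let $\hat s=\ep_n-a\sum_jb_j$ and $\soft(x)=\operatorname{sign}(x)(|x|-1)_+$. The optimality conditions read $b_j=\soft(\ep_j+a\hat s)$. Hence $\Gamma_p(\hat s)=\ep_n$ and $|\Shat|=N_p(\hat s)$, where
\[
\Gamma_p(s)=s+a\sum_{j\le p}\soft(\ep_j+as),\qquad N_p(s)=\#\{j\le p:|\ep_j+as|>1\}.
\]
Each nonzero summand in $\Gamma_p(s)$ has the sign of $s$, so $|\hat s|\le1$.

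For fixed $s\in[-1,1]$, $\Gamma_p(s)$ has mean $\Gamma(s)=s+s|s|/4$ and variance at most $pa^5=a^2$. The count $N_p(s)$ is binomial with mean $p^{2/3}|s|/2$. Both functions are monotone on $[-1,0]$ and on $[0,1]$. Therefore $\Gamma_p(s)\to\Gamma(s)$ and $p^{-2/3}N_p(s)\to|s|/2$ uniformly on $[-1,1]$, in probability.

Since $\Gamma'\ge1$, we get $\hat s-\Gamma^{-1}(\ep_n)\to0$ in probability. As $|\Gamma^{-1}(x)|/2=\sqrt{1+|x|}-1$, the claimed convergence holds in probability. It holds in $L_2$ because $p^{-2/3}|\Shat|\le p^{-2/3}\{N_p(1)+N_p(-1)\}$, which is bounded in $L_4$.
\end{proof}

In this example all correlations between columns are below $p^{-2/3}$, and the smallest eigenvalue of $\bX^\top\bX/n$ tends to one. The mean model size is much larger than $\log p$, which under Gaussian noise would force $|\Shat|/\E|\Shat|\to1$ by \eqref{eq:BZlasso}. Here the ratio has a nondegenerate limit law, and it is asymptotically determined by a single observation.

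\appendix
\section{Proofs of the auxiliary lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) The constraints in \eqref{eq:K} are jointly convex in $(h,t)$, so $K$ is concave. It is clearly nondecreasing with values in $[0,1]$. Small multiples of $\arctan$ show that $K(t)>0$ for $t>0$.

Let $h_m$ be 1-Lipschitz with $\E[h_m(\xi)^2]\to0$. The $h_m$ are then uniformly bounded on compact sets, so every subsequence has a further subsequence that converges locally uniformly to some $h$. By Fatou's lemma $h=0$ $\nu$-a.e., hence $h'=0$ $\nu$-a.e. Along that subsequence $h_m'\to h'$ weak-$*$ in $L_\infty(\R)$, so $\int h_m'\rho\to0$. Thus $K(0+)=K(0)=0$.

(ii) A ball of probability at least $3/4$ meets $\{g\le0\}$ for every $g\in\G_n$, so its diameter bounds $d_n$. The minimum defining $d_n$ is attained by right-continuity of $d\mapsto\P(g(\bep)>d)$.

Let $m$ be a median of $\nu$. The functions $\pm(x_1-m)$ belong to $\G_n$, so $\P(|\xi-m|\le d_n)\ge1/2$. In particular $d_n>0$. Taking $h(x)$ to be $x-m$ truncated at $\pm d_n$ gives $K(d_n)\ge1/2$, and concavity gives $\omega_n(d_n)\ge\sqrt n/2$.

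Some $g\in\G_n$ has $\P(g(\bep)>d_n/2)>1/4$, so $W_n\ge\omega_n(d_n/2)^2/4\ge\omega_n(d_n)^2/16$. The last claim follows from $\omega_n(r)^2\le\omega_n(D_n)^2(1+r^2/D_n^2)$.

(iii) Concavity gives $\omega_n\le\omega_{n+1}$, and $\G_n$ embeds in $\G_{n+1}$. Hence $W_n\le W_{n+1}$.

Let $\bx,\bx',\bz,\bz'$ be independent with law $\nu^{\otimes n}$. For a 1-Lipschitz $g_0$ on $\R^n$, centering at a median shows that $\omega_n(|g_0(\bx)-g_0(\bx')|)$ has $L_2$ norm at most $2\sqrt{2W_n}$. For $g\in\G_{2n}$, restrict to the event $\{g(\bx',\bz')\le0\}$ and then replace one block at a time. This yields
\[
\E[\omega_n(g(\bx,\bz)_+)^2]\le2\,\E[\omega_n(|g(\bx,\bz)-g(\bx',\bz')|)^2]\le64W_n .
\]
It remains to use $\omega_{2n}\le2\omega_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $h$ be admissible in \eqref{eq:K} and let $(q,\psi)$ be an approximate score pair. The derivative $(hq)'=h'q-h\psi\rho$ is integrable, so $hq$ has limits at $\pm\infty$. These limits are zero because $q$ is integrable and $h$ grows at most linearly. Therefore
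\[
\E[h'(\xi)]=\int h'(\rho-q)+\E[h(\xi)\psi(\xi)]\le\eta+t\sqrt J .
\]

Conversely, equip $L_1(\R)\times L_2(\nu)$ with the norm $\|q\|_{L_1}+t\|\psi\|_{L_2(\nu)}$. The approximate score pairs form a subspace, and the infimum in the lemma is the distance $\Delta$ from $(\rho,0)$ to it. By the Hahn--Banach theorem there are functions $a,b$ with $\|a\|_\infty\le1$ and $\|b\|_{L_2(\nu)}\le t$, such that $\int a\rho=\Delta$ and $\int aq\,dx=\int b\psi\,d\nu$ for all pairs.

Put $h(x)=\int_0^xa$. Let $\psi$ be bounded and compactly supported, with $\E\psi(\xi)=0$. Then $q(x)=-\int_{-\infty}^x\psi\rho$ has compact support, and $\int aq\,dx=\int h\psi\,d\nu$. So $\int(b-h)\psi\,d\nu=0$ for all such $\psi$, and $b-h$ is $\nu$-a.e.\ equal to a constant $c_0$. The function $h+c_0$ is admissible in \eqref{eq:K}, which gives $\Delta=\E[h'(\xi)]\le K(t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
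For $\bw\in E$, define
\[
a(\bw)=\bw/2+\kappa v(\bw),\qquad\Phi(\bw)=\|\bw\|^2/4+\kappa u(\bw),
\]
and $P(\bw)=\bw^\top a(\bw)-\|a(\bw)\|^2/2-\Phi(\bw)$. Consider the affine functions
\[
\ell_{\bw}(\bz)=P(\bw)+\{\bw-a(\bw)\}^\top\{\bz-a(\bw)\}.
\]
Expanding gives, for $\bw,\bw'\in E$,
\begin{align*}
P(\bw)-\ell_{\bw'}(a(\bw))&=\Phi(\bw')-\Phi(\bw)-a(\bw)^\top(\bw'-\bw)-\tfrac12\|a(\bw)-a(\bw')\|^2\\
&\ge\big\{\tfrac14-\tfrac1{16}-\tfrac12(\tfrac9{16})^2\big\}\|\bw-\bw'\|^2\ge0 .
\end{align*}
Thus $\phi=\sup_{\bw'\in E}\ell_{\bw'}$ is closed, proper and convex, and it agrees with $\ell_{\bw}$ at $a(\bw)$. Hence $\bw-a(\bw)\in\partial\phi(a(\bw))$, that is, $\prox_\phi(\bw)=a(\bw)$.
\end{proof}

\section{From convex penalties to the Lasso}\label{app:lasso}

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
By \eqref{eq:dof}, $\Var[|\Shat|]=\Var[\dv\Pi_{\mathcal C-\bX\bbeta}(\bep)]$. Projections are proximal maps, so $\Vl_n\le\Vp_n$.

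Let $\mathcal F$ be the class of 1-Lipschitz maps $f:\R^n\to\R^n$ with $\Var[\dv f(\bep)]\le\Vl_n$. It is stable under adding constants. It is also closed under pointwise limits. Indeed, if $f_m\to f$ pointwise, the bounded functions $\dv f_m$ converge to $\dv f$ in the sense of distributions. They therefore converge weak-$*$ in $L_\infty(\R^n)$ and weakly in $L_2(\nu^{\otimes n})$, where the variance is lower semicontinuous.

We say that closed convex sets $\mathcal C_m$ converge to a nonempty set $\mathcal C$ if every point of $\mathcal C$ is a limit of points $\br_m\in\mathcal C_m$, and every cluster point of any sequence $\br_m\in\mathcal C_m$ lies in $\mathcal C$. In that case $\Pi_{\mathcal C_m}\to\Pi_{\mathcal C}$ pointwise, by uniqueness of the nearest point.

\emph{Step 1: columns of equal norm.} Suppose that the columns of $\bX$ have a common nonzero norm, and let $\mathcal C=\{\br:\|\bX^\top\br\|_\infty\le1\}$. We claim that the projection onto any translate of $\mathcal C$ belongs to $\mathcal F$.

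Rescale $\bX$ and choose $\lambda$ accordingly, so that the columns have norm $\sqrt n$ and define the same set $\mathcal C$. Repeat columns so that $p>n$. Each determinant in the definition of regularity is a real-analytic function on a product of spheres. It is not identically zero, as one sees by taking the $s_j\bX_j$ to be the vertices of a regular simplex. So $\bX$ is a limit of regular designs. These have rank $n$, hence every $\bmu\in\R^n$ is a possible mean vector for them. Their sets converge to $\mathcal C$ because $\lambda>0$. The claim follows.

\emph{Step 2: symmetric polyhedra.} Let $\mathcal P=\{\br\in\R^{n-1}:|\ba_j^\top\br|\le1,\ j\le N\}$. For large $R$, the $2N$ columns $(\ba_j,\pm(R^2-\|\ba_j\|^2)^{1/2})$ have norm $R$. The set they define in Step 1 is
\[
\big\{(\br,t):\ |\ba_j^\top\br|+(R^2-\|\ba_j\|^2)^{1/2}|t|\le1,\ j\le N\big\},
\]
which decreases to $\mathcal P\times\{0\}$ as $R\to\infty$. After translation, we conclude that $\Pi_{\mathcal P\times\{0\}}\in\mathcal F$ for every polyhedron $\mathcal P\subset\R^{n-1}$ that is symmetric about an interior point.

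\emph{Step 3: polyhedral penalties.} Let $\phi$ be a maximum of finitely many affine functions on $\R^{n-2}$. For $M>0$, put
\[
\mathcal D_M=\{(\bv,s)\in\R^{n-2}\times\R:\ s\ge M+\phi(\bv)/M\}.
\]
With $\bc=({\bf 0},T)$ and $T$ large, the polyhedron $\mathcal D_M\cap(2\bc-\mathcal D_M)$ is symmetric about its interior point $\bc$. It increases to $\mathcal D_M$ as $T\to\infty$. Hence $\Pi_{\mathcal D_M\times\{0\}}\in\mathcal F$.

Fix $(\bz,s)$ and write $\Pi_{\mathcal D_M}(\bz,s)=(\bv_M,s_M)$. Then $s_M=\max\{s,M+\phi(\bv_M)/M\}$, and $\bv_M$ minimizes
\[
\tfrac12\|\bz-\bv\|^2+\tfrac12\{M-s+\phi(\bv)/M\}_+^2 .
\]
The optimality condition is $\bv_M=\prox_{\theta_M\phi}(\bz)$, where $\theta_M=\{1-s/M+\phi(\bv_M)/M^2\}_+$. If $L$ is the Lipschitz constant of $\phi$, then $|\phi(\bv_M)|\le|\phi(\bz)|+\theta_ML^2$. It follows that $\theta_M\to1$ and $s_M-M\to0$ as $M\to\infty$. Subtracting the constant $({\bf 0},M,0)$ and passing to the limit shows that
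\begin{equation}\label{eq:limitmap}
(\bz,s,t)\longmapsto(\prox_\phi(\bz),0,0)\quad\text{belongs to }\mathcal F .
\end{equation}

\emph{Step 4: general penalties.} Let $\phi$ be closed, proper and convex on $\R^{n-2}$. Take a dense sequence $(\bz_j)$, put $\bv_j=\prox_\phi(\bz_j)$, and define
\[
\phi_N(\bv)=\max_{j\le N}\big\{\phi(\bv_j)+(\bz_j-\bv_j)^\top(\bv-\bv_j)\big\}.
\]
Then $\phi_N\le\phi$, with equality at $\bv_1,\dots,\bv_N$, so $\prox_{\phi_N}(\bz_j)=\bv_j$ for $j\le N$. All these maps are 1-Lipschitz, hence $\prox_{\phi_N}\to\prox_\phi$ pointwise. Thus \eqref{eq:limitmap} holds for $\phi$, and $\Vp_{n-2}\le\Vl_n$.

The last assertion of the theorem follows from Theorem \ref{thm:main} and $W_n\le W_{2(n-2)}\le256W_{n-2}$.
\end{proof}

\section{Proof of the law of large numbers}\label{app:lln}
Let $m_n$ be the smallest median of $\|\bep\|_\infty$.

\begin{lemma}\label{lem:radii}
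(i) $d_n\ge m_{2n}-m_n$.

(ii) If $n\P(|\xi|>R)\le1/4$, then every $g\in\G_n$ satisfies
\[
\E\big[g(\bep)_+^4\,{\bf 1}\{\|\bep\|_\infty\le R\}\big]\le16n\,\E[\min(|\xi|,R)^4].
\]
\end{lemma}

\begin{proof}
(i) Since $\|\cdot\|_\infty-m_n\in\G_n$, we have $\P(|\xi|\le m_n+d_n)^n\ge3/4$. Squaring gives $m_{2n}\le m_n+d_n$.

(ii) The set $A=\{g\le0\}\cap[-R,R]^n$ has probability at least $1/4$. Let $s(x)=\operatorname{sign}(x)\min(|x|,R)^2$ and
\[
Y=\min_{\ba\in A}\sum_i|s(\ep_i)-s(a_i)|.
\]
The Efron--Stein inequality gives $\Var[Y]\le n\E[s(\xi)^2]$, and \eqref{eq:vanish} gives $\E[Y^2]\le4\Var[Y]$. For $x,x'\in[-R,R]$ we have $(x-x')^2\le2|s(x)-s(x')|$. Hence $g(\bep)_+^2\le\dist(\bep,A)^2\le2Y$ when $\|\bep\|_\infty\le R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
By Theorem \ref{thm:lasso}, both (a) and (b) are equivalent to $W_n=o(n^2)$.

Assume (c) and take $R=\sqrt n$. Then $n\P(|\xi|>R)\to0$ and
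\[
\E[\min(|\xi|,R)^4]=\int_0^R4x^3\P(|\xi|>x)\,dx=o(n).
\]
Lemma \ref{lem:radii}(ii) shows that $\sup_{g\in\G_n}\P(g(\bep)>t\sqrt n)\to0$ for every $t>0$. Since $K\le1$, we get $\limsup_nW_n/n^2\le K(t)^2$. Now let $t\to0$.

Conversely, let $W_n=o(n^2)$. Lemma \ref{lem:basic} gives $K(d_n/\sqrt n)\to0$, hence $d_n=o(\sqrt n)$. Summing Lemma \ref{lem:radii}(i) over powers of two, and using the monotonicity of $m_n$, gives $m_n=o(\sqrt n)$. Also $\P(|\xi|>m_n)=1-2^{-1/n}\le1/n$. So for each $t>0$ we have $\P(|\xi|>t\sqrt n)\le1/n$ for all large $n$. It follows that $\limsup_{x\to\infty}x^2\P(|\xi|>x)\le t^2$, which proves (c).
\end{proof}

\section{Computation of the rates}\label{app:rates}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
\emph{Log-concave laws.} The quantity $V_n$ is unchanged by rescaling the noise, so assume $\Var[\xi]=1$. Then $C_P(\nu)\le12$ \cite{Bob} and $\rho\le1$ \cite[Lemma 5.5]{LV}. Let $F$ be the distribution function of $\nu$. The function $\varrho=\rho\circ F^{-1}$ is concave on $(0,1)$, because its derivative is $(\log\rho)'\circ F^{-1}$. Writing $\bar u=\min(u,1-u)$, we thus have $|\varrho'(u)|\le1/\bar u$.

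For $0<\delta\le1/2$, let $\chi(u)=\min(1,\bar u/\delta)$ and $q=(\chi\circ F)\rho$. Then $\eta=\delta$ and $\psi=-(\chi\varrho)'\circ F$. Since $|(\chi\varrho)'(u)|\le2/\max(\delta,\bar u)$, we have $J\le C/\delta$. Lemma \ref{lem:dual} with $\delta=t^{2/3}$ gives $K(t)\le Ct^{2/3}$; this bound is trivial if $t^{2/3}>1/2$. Part (i) follows from Theorem \ref{thm:main}, Lemma \ref{lem:basic}(ii) and \eqref{eq:DP}. The Gaussian, Laplace and logistic laws are log-concave with finite Fisher information, so Theorem \ref{thm:linear} gives the first row of the table.

For the next two families we use the following inequality \cite{Cac}. If $\xi$ is centered with finite variance and its density is positive on an interval and zero elsewhere, then
\begin{equation}\label{eq:cac}
\Var[h(\xi)]\le\E[\tau(\xi)h'(\xi)^2],\qquad\tau(x)=\frac1{\rho(x)}\int_x^\infty s\rho(s)\,ds .
\end{equation}

\emph{Densities proportional to $(1-x^2)^{a-1}$.} The uniform law is the case $a=1$. Here $\tau(x)=(1-x^2)/(2a)$, so $C_P(\nu)<\infty$. By \eqref{eq:sandwich}, \eqref{eq:DP} and $d_n\ge d_1>0$, the order is $n^2K(n^{-1/2})^2$. If $a>2$, then $I(\nu)<\infty$ and the order is $n$.

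Let $a\le2$, let $t$ be small, and put $\delta=t^{2/(a+2)}$. The choice $q(x)=\rho(x)\min\{1,(1-|x|)/\delta\}$ on $(-1,1)$ gives
\[
\eta\lesssim_\nu\delta^a,\qquad J\lesssim_\nu\delta^{a-2}+\int_\delta^1u^{a-3}\,du .
\]
Hence $K(t)\lesssim_\nu t^{2a/(a+2)}$ for $a<2$, and $K(t)\lesssim_\nu t\sqrt{\log(1/t)}$ for $a=2$.

These bounds have the right order. For $a<2$, the function $h(x)=(x-1+\delta)_+$ has $\E h'(\xi)\asymp_\nu\delta^a$ and $\E[h(\xi)^2]\asymp_\nu\delta^{a+2}=t^2$. For $a=2$, take $h(x)=\theta/\max(1-x,\delta)$ with $\theta=t/\sqrt{\log(1/\delta)}$. It is 1-Lipschitz because $\theta\le\delta^2$, and it has $\E h'(\xi)\asymp_\nu\theta\log(1/\delta)$ and $\E[h(\xi)^2]\asymp_\nu t^2$. In both cases a fixed multiple of $h$ is admissible in \eqref{eq:K}. Setting $t=n^{-1/2}$ gives the stated orders.

\emph{Student laws.} Here $I(\nu)<\infty$, so $K(t)\asymp_\nu\min(t,1)$. The ratio $m_n/n^{1/\alpha}$ has a finite positive limit, and Lemma \ref{lem:radii}(i) gives $d_n\gtrsim_\nu n^{1/\alpha}$. This proves the lower bound. The upper bound is trivial for $\alpha\le2$.

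For $\alpha>2$, we have $\tau(x)=(\alpha+x^2)/(\alpha-1)$. Let $R=n^{1/\alpha}$, let $\pi$ be the projection onto $[-R,R]^n$, and let $g$ be 1-Lipschitz. The $i$-th partial derivative of $g\circ\pi$ vanishes where $|x_i|>R$. So the Efron--Stein inequality and \eqref{eq:cac} give $\Var[g(\pi\bep)]\le\tau(R)\lesssim_\nu R^2$. Moreover,
\[
\E\|\bep-\pi\bep\|^2=n\,\E[(|\xi|-R)_+^2]\lesssim_\nu R^2 .
\]
Thus $\Var[g(\bep)]\lesssim_\nu R^2$, and \eqref{eq:vanish} gives $D_n\lesssim_\nu n^{1/\alpha}$. Now apply \eqref{eq:sandwich}.

\emph{Compact disconnected support.} Lemma \ref{lem:radii}(ii) gives $D_n\lesssim_\nu n^{1/4}$. Let $(b,b')$ be an interval of $\nu$-measure zero with positive mass on each side. Let $N(\bx)=\#\{i:x_i\ge b'\}$, and let $m$ be a median of $N(\bep)$. The set $A$ of points in the support of $\nu^{\otimes n}$ with $N\le m$ has probability at least $1/2$, and almost surely
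\[
\dist(\bep,A)^2\ge(b'-b)^2\,(N(\bep)-m)_+ .
\]
The central limit theorem gives $d_n\gtrsim_\nu n^{1/4}$. By \eqref{eq:sandwich}, the order is $n^2K(n^{-1/4})^2$. This is $n^{3/2}$ when $I(\nu)<\infty$. For the uniform law on two intervals, the calculation for $a=1$, applied at the endpoints, gives $K(t)\asymp_\nu t^{2/3}$ for small $t$. The order is then $n^{5/3}$.
\end{proof}

\begin{thebibliography}{CCLZ26}

\bibitem[AM17]{AM} D. Azagra and C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, \emph{J. Math. Anal. Appl.} 446 (2017).

\bibitem[BZ21]{BZ} P. C. Bellec and C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, \emph{Ann. Statist.} 49 (2021). arXiv:1811.04121.

\bibitem[BL76]{BL} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction}, Springer, 1976.

\bibitem[Bob99]{Bob} S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, \emph{Ann. Probab.} 27 (1999).

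\bibitem[BLM13]{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[Cac82]{Cac} T. Cacoullos, On upper and lower bounds for the variance of a function of a random variable, \emph{Ann. Probab.} 10 (1982).

\bibitem[CCLZ26]{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang, Sharp Gaussian divergence and Bernstein--Markov inequalities, arXiv:2609.32851 (2026).

\bibitem[FGRS22]{FGRS} M. Fathi, L. Goldstein, G. Reinert and A. Saumard, Relaxing the Gaussian assumption in shrinkage and SURE in high dimension, \emph{Ann. Statist.} 50 (2022). arXiv:2004.01378.

\bibitem[GRS15]{GRS} N. Gozlan, C. Roberto and P.-M. Samson, From dimension free concentration to the Poincar\'e inequality, \emph{Calc. Var. Partial Differential Equations} 52 (2015). Numbering as in arXiv:1305.4331.

\bibitem[HR09]{HR} P. J. Huber and E. M. Ronchetti, \emph{Robust Statistics}, 2nd ed., Wiley, 2009.

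\bibitem[LV07]{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007).

\bibitem[MNS26]{MNS} Y. Ma, M. Navjeevan and B. Salahub, Choosing the dictionary and penalty for IV-LASSO, arXiv:2609.07033 (2026).

\bibitem[MT14]{MT} M. B. McCoy and J. A. Tropp, From Steiner formulas for cones to concentration of intrinsic volumes, \emph{Discrete Comput. Geom.} 51 (2014).

\bibitem[Ste81]{Stein} C. M. Stein, Estimation of the mean of a multivariate normal distribution, \emph{Ann. Statist.} 9 (1981).

\bibitem[THG17]{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, \emph{Math. Program.} 161 (2017).

\bibitem[Tib13]{Tib} R. J. Tibshirani, The lasso problem and uniqueness, \emph{Electron. J. Stat.} 7 (2013).

\bibitem[TT12]{TT} R. J. Tibshirani and J. Taylor, Degrees of freedom in lasso problems, \emph{Ann. Statist.} 40 (2012).

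\bibitem[ZHT07]{ZHT} H. Zou, T. Hastie and R. Tibshirani, On the ``degrees of freedom'' of the lasso, \emph{Ann. Statist.} 35 (2007).

\end{thebibliography}
\end{document}
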